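# Limits of Robust Mobile Formation Tracking for Non-holonomic Vehicles over Finite-Rate Directed Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when unicycles that sense only their parents in a directed tree can hold fixed positions in the frame of a maneuvering leader. The leader obeys fixed bounds on all derivatives of its inputs and keeps every desired position moving forward at speed at most $v_{\max}$. Each link may carry a clocked one-way digital channel, and the formation errors must vanish whenever the sensor errors vanish. Firstly, we show that bounded forward inputs achieve this without communication if no relay (a follower with a child) is placed behind the leader, or if the derivative bounds are quasi-analytic. Secondly, we prove that in every other case no protocol achieves it at any finite bit rate. Thereafter, the cause is quantified for a chain of three vehicles whose relay converges to a position at longitudinal distance $d$ behind the leader. For non-quasi-analytic bounds, accuracy proportional to the sensor error at $L$ small and widely separated error levels has the threshold rate $Lv_{\max}/(d\ln 2)$ bits per second.

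## I. Introduction

Formation control of non-holonomic vehicles raises two questions: which collective motions the kinematics permit, and which of them can be produced from local information. Peng, Sun, Guo and Geng [1] answer the first for a formation with *weak rigid-body motion*, in which every follower is fixed in the leader's frame. The leader may maneuver freely, provided that each follower stays on its *adjoint orbit*. Their distributed controller for a directed tree, however, assumes a constant ratio $v_0/\omega_0$, apart from parallel and straight line formations. We ask how far this assumption can be relaxed.

Time-varying leaders are commonly handled by distributed observers that exchange real-valued estimates [2], or by defining each target relative to the follower's parents and using their velocities and inputs [3]. Lateral errors are also known to accumulate in long convoys that follow predecessors only [4]. The obstruction studied here already occurs with three vehicles. A follower must recover the leader's heading from its parent's path, and this heading obeys the classical trailer equation [5], [6]. When the parent is behind the leader, the trailer is being pushed. Its bounded solution then depends on the future, as in the inversion of non-minimum-phase systems [7].

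One would expect a slow digital channel to repair this. A finite rate suffices to track an unstable linear mode [8], [9], and finite-rate feedback can give input-to-state stability under disturbances of unknown size [10]. Infinite rates are known to be needed for a finite linear gain [11] and for exact estimation under persistent process noise [12]. Here no gain is prescribed, the follower measures the input of the unstable mode, and its measurement error tends to zero. Nevertheless no finite rate suffices, because the sender does not know how good the receiver's sensor is.

The closest ideas come from source coding with decoder side information [13], including its causal version [14], and from the problem of Heegard and Berger [15], where the quality of that information is unknown. We borrow binning from [13] and nested conditioning from [15]. To our knowledge, the additive law below and the resulting impossibility are new.

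Under the leader bounds and the information model of Section II, the contributions are the following.

1. If no relay is behind the leader, or if the leader's derivative bounds are quasi-analytic, then the constant-ratio assumption can be dropped. The controller is global, uses bounded forward inputs and no communication, and tolerates vanishing sensor errors (Theorem 1).
2. In all remaining cases, no protocol with finite alphabets tolerates all vanishing sensor errors. This holds for arbitrarily gentle leaders, and for controllers with unlimited memory and unbounded inputs (Theorem 2).
3. For a three-vehicle chain in this remaining case, with a relay that converges to its desired position, each small and widely separated accuracy level costs the full instability rate $v_{\max}/d$ again. The lower and upper bounds match (Theorem 3).

Section II sets up the problem. Section III constructs the controller, and Section IV proves the lower bounds. An example is discussed in Section V, and Section VI concludes.

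## II. Background and Problem Formulation

### A. Notations

The plane is identified with $\mathbb C$, and $\mathrm i$ is the imaginary unit. For pairs, $|(p,w)|=|p|+|w|$. We write $\|f\|_a=\limsup_{t\to\infty}|f(t)|$. The letter $C$ denotes constants that may change from line to line and do not depend on the particular motion or on the error levels. Entropy, differential entropy and mutual information are written $H$, $h$ and $I$, with natural logarithms.

For a positive log-convex sequence $(\nu_k)$ with $\nu_0=1$ and a smooth function $f$ on an interval, put
$$\|f\|_K=\sum_{k=0}^K\frac{\sup|f^{(k)}|}{k!\,\nu_k},\qquad \|f\|_*=\sup_K\|f\|_K .$$
Log-convexity gives $\nu_m\nu_{k-m}\le\nu_k$. With Leibniz's rule, this yields
$$\|fg\|_K\le\|f\|_K\|g\|_K,\qquad \|f\|_{K+1}\le\sup|f|+\|\dot f\|_K/\nu_1. \tag{1}$$

Two classical facts are used.

**(F1)** (Denjoy–Carleman [16, Thm. 19.11].) Let $(N_k)$ be positive and log-convex with $\sum N_{k-1}/N_k=\infty$. A smooth function on $\mathbb R$ that satisfies $|f^{(k)}|\le CB^kN_k$ for all $k$ and vanishes on an interval is identically zero.

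**(F2)** ([17, Thm. 1.3.5].) If $\ell_0\ge\ell_1\ge\dots>0$ have a finite sum $\ell$, then there is a smooth $b\ge0$ with integral one, supported in $[0,\ell]$, such that $|b^{(k)}|\le2^k/(\ell_0\cdots\ell_k)$.

### B. Problem Description

Vehicles $i=0,\dots,n$ obey
$$\dot p_i=v_iR_i,\qquad R_i=e^{\mathrm i\theta_i},\qquad\dot\theta_i=\omega_i .$$
They form a directed tree rooted at the leader $0$. The shape is given by distinct offsets $a_i=x_i+\mathrm iy_i$, with $a_0=0$. The *slot* of vehicle $i$ is $q_i=p_0+a_iR_0$, the position on its adjoint orbit. As in [1], the slot velocity $w_i=\dot q_i$ satisfies
$$w_i/R_0=(v_0-\omega_0y_i)+\mathrm i\,\omega_0x_i. \tag{2}$$
A *relay* is a follower that has a child. A relay $j$ is *trailing* if $x_j<0$.

**Assumption 1.** Constants $0<v_{\min}<v_{\max}$ and a positive log-convex sequence $(\mu_k)_{k\ge0}$ are given. The leader may perform any motion in the class $\mathcal C$ of smooth motions on $[0,\infty)$ that satisfy, for all $t$ and all $i=0,\dots,n$,
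$$v_0-\omega_0y_i\ge v_{\min},\quad |w_i|\le v_{\max},\quad |\omega_0^{(k)}|\le k!\mu_k\ (k\ge0),\quad |v_0^{(k)}|\le k!\mu_k\ (k\ge1). \tag{3}$$

The class is *quasi-analytic* if $\sum_{k\ge1}\mu_{k-1}/(k\mu_k)=\infty$. For example, $\mu_k=AB^k$ gives uniformly analytic inputs and is quasi-analytic, while $\mu_k=A\,k!$ is not.

Each follower knows the time, its own pose, the shape and the bounds (3). Follower $i$ with parent $j$ measures
$$(P_i,W_i)=(p_j,\dot p_j)+\xi_i,$$
where the sensor error $\xi_i$ is continuous. At the times $kT$, $k=0,1,\dots$, it also receives from $j$ one of $M_i$ symbols, without error or delay. The case $M_i=1$ means no communication.

A *protocol* is a causal rule for the followers' inputs and for all symbols. We require only that each $p_i$ be $C^1$, and that $(p_i,\dot p_i)(t)$ and the symbols sent by $i$ at time $t$ be Borel functions of its data up to $t$. The leader's symbols are Borel functions of its own past motion. The formation error is
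$$e_i=|p_i-q_i|+|\dot p_i-w_i|.$$

**Definition 1.** A protocol *robustly achieves the formation* if, for every leader motion in $\mathcal C$ and all initial poses, all $e_i$ tend to zero whenever all $\xi_i$ tend to zero.

This requirement follows from any estimate $\|e\|_a\le\gamma(\|\xi\|_a)$ with $\gamma(0)=0$. Our objective is to decide when it can be met.

## III. Single-Link Case: Forward Motion Tracking Without Communication

Throughout this section, $i$ is a follower and $j$ is its parent.

### A. Control input design

Suppose that continuous estimates $\hat R$ and $\hat S$ of $R_0$ and $\dot R_0$ are available. They will be supplied by Lemma 2. The design follows the two-stage structure of [1].

*Firstly,* the slot and its velocity are estimated by
$$\hat q=P_i+(a_i-a_j)\hat R,\qquad\hat w=W_i+(a_i-a_j)\hat S. \tag{4}$$

*Secondly,* let $\operatorname{sat}$ be the nearest-point projection onto the disc of radius $v_{\min}/4$ about the origin. Put
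$$u=\hat w-\operatorname{sat}(p_i-\hat q),\qquad v_i=|u|\ \text{ clipped to }[v_{\min}/2,\,2v_{\max}]. \tag{5}$$

*Finally,* let $t_m=\sqrt m$ and $\beta_{-1}=0$. Let $\beta_m\in\mathbb R$ be the value of $\arg u(t_m)$ nearest to $\beta_{m-1}$, with ties broken upward, and let $\beta_m=\beta_{m-1}$ if $u(t_m)=0$. Regarding $\theta_i$ as real-valued, apply on $[t_m,t_{m+1})$ the input
$$\omega_i=\frac{\beta_m-\theta_i(t_m)}{t_{m+1}-t_m}\ \text{ clipped to }[-\Omega,\Omega]. \tag{6}$$

### B. Stability analysis

The first lemma compares two leaders that move slot $j$ in nearly the same way. Put $\alpha_0=v_{\min}^2/v_{\max}$.

**Lemma 1.** Let two leader motions satisfy (3), and suppose that $|w_j-w_j'|\le\delta\le v_{\min}$ on an interval. On that interval, a continuous branch $\psi$ of $\theta_0-\theta_0'$ satisfies
$$|\psi|\le2\pi,\qquad x_j\dot\psi=-\alpha(t)\psi+\zeta(t),\qquad \alpha_0\le\alpha\le v_{\max},\qquad|\zeta|\le3\delta. \tag{7}$$

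*Proof.* Let $\phi=\arg(w_j/R_0)$, $\phi'=\arg(w_j'/R_0')$ and $\chi=\arg(w_j/w_j')$ be principal values. By (2) and (3), $|w_j|\ge v_{\min}$, and both $\cos\phi$ and $\cos\phi'$ are at least $v_{\min}/v_{\max}$. Also $|\chi|\le\pi\delta/(2|w_j|)$. Take $\psi=\chi-(\phi-\phi')$. Then (2) gives
$$x_j\dot\psi=|w_j|\sin\phi-|w_j'|\sin\phi'=\alpha(\phi-\phi')+(|w_j|-|w_j'|)\sin\phi',$$
where $\alpha=|w_j|\int_0^1\cos(\phi'+s(\phi-\phi'))\,ds$ lies in $[\alpha_0,|w_j|]$. Substituting $\phi-\phi'=\chi-\psi$ proves (7). ∎

**Lemma 2.** Suppose that $x_j\ge0$ or that $\mathcal C$ is quasi-analytic. Then there is a causal estimator with continuous outputs such that $W_i-w_j\to0$ implies $\hat R-R_0\to0$ and $\hat S-\dot R_0\to0$.

*Proof.* Let $\mathcal C_{\mathbb R}$ be the set of motions on $\mathbb R$ that satisfy (3) and $p_0(0)=0$. By the Arzelà–Ascoli theorem, it is compact under locally uniform convergence of all derivatives. We claim that, on $\mathcal C_{\mathbb R}$, the record $w_j|_{(-\infty,0]}$ determines $R_0|_{(-\infty,0]}$.

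If $x_j=0$, then $R_0=w_j/|w_j|$. If $x_j>0$, apply (7) with $\delta=0$ to two motions with the same record. A nonzero $\psi$ would grow without bound in backward time, so $\psi=0$.

Now let $x_j<0$, so that $\mathcal C$ is quasi-analytic. Take $\nu_k=B^k\mu_k/\mu_0$, with $B\ge2$ so large that $\nu_1\ge4\mu_0$. Then $\|\omega_0\|_*\le2\mu_0$ and $\|v_0\|_*<\infty$. From $\dot R_0=\mathrm i\omega_0R_0$ and (1),
$$\|R_0\|_{K+1}\le1+\tfrac12\|R_0\|_K ,$$
so $\|R_0\|_*\le2$. Hence $\|w_j\|_*<\infty$ by (2). By (F1) with $N_k=k!\mu_k$, two motions with the same record have the same $w_j$ on all of $\mathbb R$. A nonzero $\psi$ in (7) would now grow without bound in forward time. This proves the claim.

By compactness, $(R_0(0),\dot R_0(0))$ is therefore a continuous function on the compact set of records. Tietze's theorem extends it to a continuous map $F$ on the metrizable space $C((-\infty,0],\mathbb C)$, with locally uniform convergence. Define
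$$(\hat R,\hat S)(t)=F\big(s\mapsto W_i(\max\{t+s,0\})\big).$$
Take any sequence of times tending to infinity. Along a subsequence, the leader motions shifted by these times, and translated to the origin, converge to an element of $\mathcal C_{\mathbb R}$. The shifted measurements converge to its record. Continuity of $F$ shows that the estimation error tends to zero along this subsequence, and the lemma follows. ∎

**Lemma 3.** There are $\Omega,C,\varepsilon_0>0$ with the following property. If $\hat q,\hat w$ are continuous and $\|\hat q-q_i\|_a+\|\hat w-w_i\|_a\le\varepsilon\le\varepsilon_0$, then (5) and (6) give $\|e_i\|_a\le C\varepsilon$ from every initial pose.

*Proof.* It suffices to treat $\varepsilon>0$. Put $u^*=w_i-\operatorname{sat}(p_i-q_i)$. Its modulus lies in $[3v_{\min}/4,5v_{\max}/4]$. It is uniformly Lipschitz, because $\dot w_i$ is bounded and $|\dot p_i-w_i|\le3v_{\max}$. Hence a continuous branch $\beta^*$ of $\arg u^*$ has a Lipschitz constant $\Omega_0$ that does not depend on $\Omega$. Take $\Omega=2\Omega_0$.

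Eventually $|u-u^*|\le2\varepsilon$. For small $\varepsilon_0$, the clipping in (5) is then inactive, and some value of $\arg u(t_m)$ lies within $C\varepsilon$ of $\beta^*(t_m)$. Choose the branch $\beta^*$ so that $\beta_m$ is this value for one large $m$. The nearest-value rule preserves this property for all later $m$.

Let $D_m=|\theta_i(t_m)-\beta^*(t_m)|$ and $\tau_m=t_{m+1}-t_m$. During one step, $\theta_i$ either reaches $\beta_m$ or moves toward it by $2\Omega_0\tau_m$. Thus
$$D_{m+1}\le\max\{D_m-\Omega_0\tau_m,\ C\varepsilon+\Omega_0\tau_m\}.$$
Since $\tau_m\to0$ and $\sum\tau_m=\infty$, we obtain $\|\theta_i-\beta^*\|_a\le C\varepsilon$, and hence $\|\dot p_i-u^*\|_a\le C\varepsilon$. Finally,
$$\tfrac{d}{dt}(p_i-q_i)=-\operatorname{sat}(p_i-q_i)+(\dot p_i-u^*).$$
When $C\varepsilon<v_{\min}/4$, this gives $\|p_i-q_i\|_a\le C\varepsilon$ and then $\|\dot p_i-w_i\|_a\le C\varepsilon$. ∎

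**Theorem 1.** Under Assumption 1, suppose that no relay is trailing or that $\mathcal C$ is quasi-analytic. Then (4)–(6) robustly achieve the formation without communication, with $v_{\min}/2\le v_i\le2v_{\max}$ and $|\omega_i|\le\Omega$.

*Proof.* Use induction along the tree, starting from $e_0=0$. If $e_j\to0$ and $\xi_i\to0$, then $(P_i,W_i)-(q_j,w_j)\to0$. Lemma 2 applies to every parent, since $x_0=0$. The errors of the estimates (4) therefore vanish, and Lemma 3 gives $e_i\to0$. ∎

**Remark 1.** The estimator of Lemma 2 is obtained by compactness. No convergence rate or efficient implementation is claimed.

## IV. Mobile Formation Coordination Behind a Trailing Relay

Fix a link $j\to i$ with $x_j=-d<0$, and put $M=M_i$. Throughout this section, $\mathcal C$ is not quasi-analytic. Fix $V\in(v_{\min},v_{\max})$, and put $\lambda=V/d$ and $\Lambda=e^{\lambda T}>1$.

### A. Reduction to a scalar estimation problem

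We first construct leaders whose sampled headings are arbitrary small numbers, while the relay's slot reveals only one combination of each two consecutive headings.

**Proposition 1.** There are $\rho_0\in(0,1)$, a smooth real function $b$ supported in $(0,T)$, and a smooth function
$$g(z,z')=z'-\Lambda z+O(z^2+z'^2)$$
on $[-\rho_0,\rho_0]^2$ with the following property. For every sequence $(z_k)_{k\ge0}$ in $[-\rho_0,\rho_0]$, some motion in $\mathcal C$ satisfies $\theta_0(kT)=z_k$ and
$$q_j(t)=Vt+\mathrm i\,s_k\,b(t-kT)\quad\text{on }[kT,(k+1)T],\qquad s_k=g(z_k,z_{k+1}). \tag{8}$$
Its restriction to $[0,kT]$ is a continuous function of $z_0,\dots,z_k$.

*Proof.* The ratios $\mu_k/\mu_{k-1}$ are nondecreasing. They tend to infinity, because $\sum\mu_{k-1}/(k\mu_k)<\infty$. Define $\nu_0=1$ and $\nu_k/\nu_{k-1}=\max\{\mu_k/\mu_{k-1},4\lambda\}$. Then $\nu$ is log-convex and $\nu_k\le C\mu_k$.

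Apply (F2) with $\ell_0=\ell_1=\tau$ and $\ell_{k+1}=\min\{\tau,4\nu_{k-1}/(k\nu_k)\}$ for $k\ge1$. For small $\tau$ the sum is less than $T$. After a translation, we obtain $b\ge0$ supported in $(0,T)$ with $|b^{(k+1)}|\le C2^{-k}k!\nu_k$. In particular, $\|\dot b\|_*<\infty$.

On $[0,T]$, let $q_j=Vt+\mathrm isb$ and $p_0=q_j-a_je^{\mathrm i\theta}$. The no-slip condition $\operatorname{Im}(\dot p_0e^{-\mathrm i\theta})=0$ reads
$$\dot\theta=\lambda\sin\theta-(s/d)\,\dot b\cos\theta, \tag{9}$$
and then $\omega_0=\dot\theta$ and $v_0=V\cos\theta+s\dot b\sin\theta+y_j\dot\theta$.

Let $f(z,s)=\theta(T)$ for the solution with $\theta(0)=z$. At the origin,
$$f=0,\qquad\partial_zf=\Lambda,\qquad\partial_sf=-\frac\lambda d\int_0^Te^{\lambda(T-t)}b(t)\,dt\ne0 .$$
Multiply $b$ by a real constant so that $\partial_sf(0,0)=1$. The implicit function theorem solves $z'=f(z,s)$ as $s=g(z,z')$, with the stated expansion. The motions on successive periods join smoothly, since $b$ vanishes near both endpoints.

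It remains to check (3). On each period, $|s|$ and $\sup|\theta|$ are at most $C\rho_0$. If $\|\theta\|_K\le1$, then (1) and the power series give $\|\sin\theta\|_K\le2\|\theta\|_K$ and $\|\cos\theta\|_K\le2$. By (1), (9) and $\nu_1\ge4\lambda$,
$$\|\theta\|_{K+1}\le C\rho_0+\tfrac12\|\theta\|_K .$$
For small $\rho_0$, induction gives $\|\theta\|_*\le2C\rho_0$. Hence $\|\omega_0\|_*$ and $\|v_0-V\|_*$ are $O(\rho_0)$. Since $\nu_k\le C\mu_k$ and $v_{\min}<V<v_{\max}$, all bounds in (3) hold when $\rho_0$ is small enough. ∎

Now fix a protocol and the followers' initial poses, and set all sensor errors other than $\xi_i$ to zero. For the leaders of Proposition 1, the symbol $m_k$ sent from $j$ to $i$ at time $kT$ is a Borel function of $z_0,\dots,z_k$. It does not depend on $\xi_i$, because no information travels up the tree.

Given any real sequence $(\tilde s_k)$, choose $\xi_i$ so that vehicle $i$ measures the position and velocity of the path (8) with $\tilde s_k$ in place of $s_k$. Since $q_i(kT)=VkT+(a_i-a_j)e^{\mathrm iz_k}$, the position of vehicle $i$ gives an estimate of $z_k$. Namely, let $\hat z_k$ be the arcsine of
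$$\operatorname{Im}\frac{p_i(kT)-VkT}{a_i-a_j}\quad\text{clipped to }[-\sin\rho_0,\sin\rho_0].$$
Then $\hat z_k$ is a Borel function of $\tilde s_{<k}$ and $m_{\le k}$. For a constant $C_0\ge1$ independent of the protocol,
$$|\xi_i|\le e_j+C_0|\tilde s_k-s_k|\ \text{ on }[kT,(k+1)T],\qquad|\hat z_k-z_k|\le C_0\,e_i(kT). \tag{10}$$
We call such a family of maps $m_k(z_{\le k})$ and $\hat z_k(\tilde s_{<k},m_{\le k})$ a *scheme*.

**Definition 2.** A scheme has *accuracy $(\delta,\varepsilon)$ after the prefix* $(z_0,\dots,z_N)$ if there are $\tilde s_0,\dots,\tilde s_{N-1}$ such that $\limsup|\hat z_k-z_k|\le\varepsilon$ for every continuation with $|z_k|\le\rho_0$ and $|\tilde s_k-s_k|\le\delta$ for $k\ge N$.

An accuracy persists when the prefix is extended, since $\tilde s$ can be extended by the exact values $s_k$.

### B. Additivity of rates and the impossibility result

The next proposition shows that symbols serving one accuracy level cannot be reused at a much finer level.

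**Proposition 2.** Let $L\ge1$ and $M<\Lambda^L$. There is $c>0$ such that no scheme has, after one common prefix, accuracies $(\delta_l,\varepsilon_l)$, $l=1,\dots,L$, with
$$\varepsilon_1\le c,\qquad0<\delta_l\le\varepsilon_l,\qquad\varepsilon_{l+1}\le c\,\delta_l\quad(l<L). \tag{11}$$

*Proof.* Choose $\eta\in(0,1)$ such that $\Lambda_\eta=\Lambda(1-\eta)/(1+5\Lambda\eta)$ satisfies $\Lambda_\eta^L>M$. Choose $c<\eta/2$ so small that $2c/\eta\le\rho_0$ and, on the square $[-2c/\eta,2c/\eta]^2$,
$$\Lambda(1-\eta)\le-\partial_1g\le2\Lambda,\qquad|\partial_2g|\le1+\eta. \tag{12}$$
Require also that $8Gc/\eta\le1$, where $G$ bounds both partial derivatives of $g$ on $[-\rho_0,\rho_0]^2$. Suppose that a scheme has accuracies (11) after $(z_0,\dots,z_N)$.

*Step 1: one random leader and $L$ sensors.* Put $\rho_l=\varepsilon_l/\eta$ for $l=1,\dots,L$. For $k>N$, let the variables $U_k^l$ be independent and uniform on $[-\rho_l,\rho_l]$. Set
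$$Z_k^0=0,\qquad Z_k^l=U_k^1+\dots+U_k^l,\qquad z_k=Z_k^L .$$
By (11), $|Z_k^l|\le2c/\eta$ and $|z_k-Z_k^l|\le2c\delta_l/\eta<\varepsilon_l$. Let $\mathcal F^l$ be the $\sigma$-field generated by all $U_k^{l'}$ with $l'\le l$ and $k>N$.

The sensor of level $l$ sees only the first $l$ layers. For $k<N$ it reports the values given by Definition 2. For $k=N$ it reports $g(z_N,Z_{N+1}^l)$ rounded down to a multiple of $\delta_l/2$. For $k>N$ it reports
$$\tilde s_k^l=g(Z_k^l,Z_{k+1}^l).$$
The choice of $c$ gives $|\tilde s_k^l-s_k|\le\delta_l$ for $k\ge N$. The resulting estimates therefore satisfy $\limsup|\hat z_k^l-Z_k^l|<2\varepsilon_l$ for every outcome. Consequently,
$$\mathbb P\big(|\hat z_k^l-Z_k^l|>2\eta\rho_l\big)\to0. \tag{13}$$
The symbols $m_k$ are the same for all $L$ sensors.

*Step 2: the cost of one level.* Fix $l$ and drop it from $Z$, $\tilde s$, $\hat z$ and $\rho$. For $k>N$, define
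$$\mathcal H_k=\mathcal F^{l-1}\vee\sigma(\tilde s_{<k},m_{<k}),\qquad\mathcal H_k^+=\mathcal H_k\vee\sigma(m_k),$$
$$A_k=h(Z_k\mid\mathcal H_k),\qquad I_k^l=I(Z_k;m_k\mid\mathcal H_k).$$
Given $\mathcal F^{l-1}$, the variable $Z_k$ is uniform on a known interval $J_k$ of length $2\rho$. Hence $A_k\le\ln(2\rho)$. Moreover $A_{N+1}$ is finite, since $\tilde s_N$ takes finitely many values and $m_{\le N}$ is deterministic.

The variable $U_{k+1}^l$ is independent of $\mathcal H_k^+\vee\sigma(Z_k)$. Thus
$$h(Z_k,Z_{k+1}\mid\mathcal H_k^+)=A_k-I_k^l+\ln(2\rho).$$
By (12), the map $(Z_k,Z_{k+1})\mapsto(\tilde s_k,Z_{k+1})$ is injective, and its Jacobian has modulus at least $\Lambda(1-\eta)$. Since $\mathcal H_{k+1}=\mathcal H_k^+\vee\sigma(\tilde s_k)$, a change of variables and the chain rule give
$$h(\tilde s_k\mid\mathcal H_k^+)+A_{k+1}\ \ge\ A_k-I_k^l+\ln(2\rho)+\ln\big(\Lambda(1-\eta)\big). \tag{14}$$
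Both terms on the left are bounded above. By induction, all these conditional densities exist and their entropies are finite.

The estimate $\hat z_k$ is $\mathcal H_k^+$-measurable. Outside the event in (13), $\tilde s_k$ lies in the image under $g$ of
$$\big(J_k\cap[\hat z_k-2\eta\rho,\hat z_k+2\eta\rho]\big)\times J_{k+1}.$$
By (12), this is an $\mathcal H_k^+$-measurable interval of length at most $2\rho(1+5\Lambda\eta)$. In every case, $\tilde s_k$ lies in $g(J_k\times J_{k+1})$, which has length at most $8\Lambda\rho$. Condition additionally on the indicator of the event in (13), whose entropy tends to zero. This gives
$$h(\tilde s_k\mid\mathcal H_k^+)\le\ln(2\rho)+\ln(1+5\Lambda\eta)+o(1).$$
With (14), we obtain $I_k^l\ge A_k-A_{k+1}+\ln\Lambda_\eta-o(1)$. Since $A_k$ is bounded above, summation yields
$$\liminf_{K\to\infty}\frac1K\sum_{k=N+1}^{N+K}I_k^l\ \ge\ \ln\Lambda_\eta. \tag{15}$$

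*Step 3: the costs add.* The variables $Z_k^l$ and $\tilde s^l_{<k}$ are $\mathcal F^l$-measurable. Since conditioning does not increase entropy,
$$I_k^l=H(m_k\mid\mathcal H_k)-H(m_k\mid\mathcal H_k,Z_k^l)\le H(m_k\mid\mathcal F^{l-1},m_{<k})-H(m_k\mid\mathcal F^l,m_{<k}).$$
The right side telescopes in $l$, so $\sum_lI_k^l\le\ln M$ for every $k$. Now (15) gives $L\ln\Lambda_\eta\le\ln M$, which contradicts the choice of $\eta$. ∎

Definition 1 prescribes no accuracy levels, but it forces arbitrarily many.

**Proposition 3.** Suppose that a scheme satisfies $\hat z_k-z_k\to0$ whenever $\tilde s_k-s_k\to0$. Then, for every $\varepsilon>0$, every prefix has an extension after which the scheme has accuracy $(\delta,\varepsilon)$ for some $\delta\in(0,\varepsilon]$.

*Proof.* Suppose that some prefix has no such extension. Start from this prefix with $\tilde s_k=s_k$, and proceed in stages $\kappa=1,2,\dots$. At stage $\kappa$, accuracy $(\varepsilon/\kappa,\varepsilon)$ fails after the current prefix. Hence the current sequences $z$ and $\tilde s$ have a continuation whose new terms satisfy $|\tilde s_k-s_k|\le\varepsilon/\kappa$, and for which $|\hat z_{k'}-z_{k'}|>\varepsilon$ at some later index $k'$. Keep $z_{\le k'}$ and $\tilde s_{<k'}$, which determine this error, and pass to the next stage. The limiting sequences satisfy $\tilde s_k-s_k\to0$, while the error exceeds $\varepsilon$ infinitely often. This is a contradiction. ∎

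The main result now follows.

**Theorem 2.** Under Assumption 1, suppose that some relay is trailing and that $\mathcal C$ is not quasi-analytic. Then no protocol robustly achieves the formation, for any period $T>0$ and any finite alphabet sizes $M_i$. Hence the condition of Theorem 1 is necessary and sufficient, with or without finite-rate communication.

*Proof.* Suppose that such a protocol exists, and form its scheme on a link $j\to i$ with $x_j<0$. The motion of $j$ is the same as when all sensor errors are zero, so $e_j\to0$. By (10), the scheme satisfies the hypothesis of Proposition 3.

Choose $L$ with $\Lambda^L>M$, and let $c$ be given by Proposition 2. Apply Proposition 3 with $\varepsilon_1=c$, and then successively with $\varepsilon_{l+1}=c\delta_l$, each time extending the previous prefix. All $L$ accuracies hold after the last prefix and satisfy (11). This contradicts Proposition 2. ∎

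**Remark 2.** The impossibility passes to every larger class of leaders. In particular, it holds when only finitely many derivative bounds are imposed, however small they are, because such a class contains the one with $\mu_k=A\,k!$ for small $A$. The proof is also unchanged if the child measures finitely many further derivatives of $p_j$, and hence $\omega_j$, provided that these derivatives are included in the sensor and formation errors.

### C. The exact cost of an accuracy level

Consider the chain $0\to1\to2$ with $x_1=-d<0$ and $\xi_1=0$. Put
$$r=\frac{\ln M_2}{T},\qquad r_*=\frac{v_{\max}}d .$$
A protocol *meets the specification* $(\delta_l,\varepsilon_l)_{l\le L}$ if, for all leader motions in $\mathcal C$ and all initial poses, $e_1\to0$ and
$$\|\xi_2\|_a\le\delta_l\ \Longrightarrow\ \|e_2\|_a\le\varepsilon_l\qquad(l=1,\dots,L).$$
The condition $e_1\to0$ prevents the relay from signalling through lasting deviations from its slot.

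**Theorem 3.** For this chain, let Assumption 1 hold with a class that is not quasi-analytic, and let $L\ge1$.

(i) If $r<Lr_*$, there is $c>0$ such that no protocol meets a specification satisfying (11).

(ii) If $r>Lr_*$, there are $C,\delta_0>0$ such that, for any $\delta_0\ge\delta_1>\dots>\delta_L>0$, some protocol meets $(\delta_l,C\delta_l)_{l\le L}$ with bounded forward inputs.

*Proof.* (i) Choose $V$ so close to $v_{\max}$ that $M_2<\Lambda^L$. By (10), a protocol meeting the specification gives a scheme with accuracies $(\delta_l/C_0,C_0\varepsilon_l)$ after the prefix $z_0=0$. Take for $c$ the constant of Proposition 2 divided by $C_0^2$.

(ii) Vehicle 1 uses the controller of Section III. Thus $e_1\to0$, and its estimate satisfies $\hat R-R_0\to0$.

*Encoder.* Use blocks of duration $\tau=KT$, and put $Q=\lceil4e^{r_*\tau}\rceil+4$. Since $r>Lr_*$, we can fix $K$ with $Q^L\le M_2^K$. For each $l$, divide the circle into equal arcs of length
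$$\Delta_l\in[16\delta_l/\alpha_0,\ 32\delta_l/\alpha_0],$$
with the number of arcs divisible by $Q$. This is possible when $\delta_0$ is small. Colour the arcs cyclically with $Q$ colours. During each block, vehicle 1 sends the $L$ colours of $\arg\hat R$ at the start of that block.

*Decoder.* At time $t$, call a leader motion *compatible* if, at every block start in $[t/2,t-\tau]$ and for every $l$, its heading is at distance less than $\Delta_l$ from an arc of the announced colour. Its *misfit* is $\sup_{[t/2,t]}|W_2-w_1'|$.

From a fixed dense sequence in $\mathcal C$, vehicle 2 selects the first compatible motion whose misfit is within $\delta_L$ of the infimum over the compatible members. It outputs $(R_0',\dot R_0')(t)$, or zero if no member is compatible. This rule is Borel and does not use the actual error level.

*Analysis.* Suppose that $\|\xi_2\|_a\le\delta_l$. For large $t$, the true motion is compatible and has misfit less than $2\delta_l$. Both conditions are open, so the selected motion has misfit less than $3\delta_l$. Lemma 1 applies to these two motions on $[t/2,t]$ with $\delta=5\delta_l$.

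Integrating (7) backward from $t$ gives
$$|\psi(s)|\le2\pi e^{-\alpha_0(t-s)/d}+15\delta_l/\alpha_0 .$$
For large $t$, therefore, $|\psi|\le\Delta_l$ at the first block start in the window. Integrating (7) forward, and using $15\delta_l/v_{\max}\le\Delta_l$, gives
$$|\psi(s)|\le3\Delta_l\ \Longrightarrow\ |\psi(s')|\le4e^{r_*(s'-s)}\Delta_l\qquad(s\le s'\le t). \tag{16}$$

Two real angles that are each within $\Delta_l$ of an arc of the same colour differ by at most $3\Delta_l$ or by at least $(Q-3)\Delta_l$. Since $Q-3>4e^{r_*\tau}$, induction with (16) shows that $|\psi|\le3\Delta_l$ at every block start in $[t/2,t-\tau]$. The last of these is within $2\tau$ of $t$. Hence $|\psi(t)|\le C\delta_l$ by (16), and $|\dot\psi(t)|\le C\delta_l$ by (7). The output is thus within $C\delta_l$ of $(R_0,\dot R_0)(t)$.

To obtain continuous estimates, run the decoder at the multiples of $\delta_L$ and interpolate linearly with a delay of one step. Since $R_0$ and $\dot R_0$ are uniformly Lipschitz, this adds an error of at most $C\delta_L$. Now (4) and Lemma 3 give $\|e_2\|_a\le C\delta_l$. ∎

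**Remark 3.** Theorem 2 needs both the bounded alphabets and the single parent. If the alphabet sizes tend to infinity with time, however slowly, each relay can send its estimate of $\theta_0(kT)$ with vanishing quantization error. A child with $x_j<0$ then integrates $x_j\dot\theta=\operatorname{Im}(W_ie^{-\mathrm i\theta})$ from each received value for two periods and blends consecutive solutions. Gronwall's inequality and Lemma 3 give convergence. A follower that senses two converging vehicles $j,j'$ needs no symbols, since $R_0=(q_j-q_{j'})/(a_j-a_{j'})$ and $\dot R_0=(w_j-w_{j'})/(a_j-a_{j'})$.

## V. Example

The experiment of [1] uses the chain $0\to1\to2$ with $a_1=-0.1-0.1\,\mathrm i$ metres, so its relay trails by $d=0.1$ m. Suppose that the leader, which drives a circle there, may instead perform any motion in a non-quasi-analytic class with $v_{\max}=0.1$ m/s.

The ambiguity faced by vehicle 2 is visible in (9) with $s=0$. The relay's slot moves along a straight line while the leader turns away along either of the solutions
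$$\tan(\theta_0/2)=\pm\epsilon e^{\lambda t}.$$
As long as these motions remain admissible, they give the same relay motion, although the two slots of vehicle 2 are $2|a_2-a_1||\sin\theta_0|$ apart.

By Theorem 3, the threshold is $1/\ln2\approx1.44$ bit/s for one fine accuracy level, and about $4.33$ bit/s for three widely separated ones. A fixed specification is therefore cheap, and the residual error in Theorem 2 may be small. No finite rate, however, gives convergence under all vanishing sensor errors. If the relay is moved to $a_1=-0.1\,\mathrm i$ or $a_1=0.1-0.1\,\mathrm i$, Theorem 1 gives this convergence with no communication.

## VI. Conclusion

For leaders satisfying Assumption 1, we have determined when a formation with weak rigid-body motion can be achieved over a directed tree despite vanishing sensor errors. It is possible exactly when no relay trails the leader or the leader's class is quasi-analytic. Clocked one-way channels of finite rate never change this answer. The reason is that a trailing relay must pay the instability rate $v_{\max}/d$ separately for each widely separated level of its child's sensor error. The critical rates $r=Lr_*$ and graphs with directed cycles are not treated here.

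## References

[1] X. Peng, Z. Sun, K. Guo and Z. Geng, "Mobile formation coordination and tracking control for multiple non-holonomic vehicles," arXiv:1902.11015, 2019.

[2] M. Khaledyan, T. Liu and M. de Queiroz, "Flocking and target interception control for formations of nonholonomic kinematic agents," arXiv:1812.02051, 2018.

[3] "Trajectory tracking control for nonholonomic mobile robots under arbitrary reference input," arXiv:1912.11788, 2019.

[4] N. Kumar, S. Li and S. Darbha, "Course-referenced lateral control of trail-following convoys: String stability and adaptive feedforward under load uncertainty," arXiv:2611.20320, 2026.

[5] R. Foote, M. Levi and S. Tabachnikov, "Tractrices, bicycle tire tracks, hatchet planimeters, and a 100-year-old conjecture," *Amer. Math. Monthly*, vol. 120, 2013.

[6] P. Pereira, R. Cunha, D. Cabecinhas, C. Silvestre and P. Oliveira, "Leader following trajectory planning: A trailer-like approach," *Automatica*, vol. 75, 2017.

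[7] S. Devasia, D. Chen and B. Paden, "Nonlinear inversion-based output tracking," *IEEE Trans. Autom. Control*, vol. 41, 1996.

[8] S. Tatikonda and S. Mitter, "Control under communication constraints," *IEEE Trans. Autom. Control*, vol. 49, 2004.

[9] G. N. Nair and R. J. Evans, "Stabilizability of stochastic linear systems with finite feedback data rates," *SIAM J. Control Optim.*, vol. 43, 2004.

[10] D. Liberzon and D. Nešić, "Input-to-state stabilization of linear systems with quantized state measurements," *IEEE Trans. Autom. Control*, vol. 52, 2007.

[11] N. C. Martins, "Finite gain $\ell_p$ stabilization requires analog control," *Systems Control Lett.*, vol. 55, 2006.

[12] C. Kawan and S. Yüksel, "Metric and topological entropy bounds for optimal coding of stochastic dynamical systems," arXiv:1612.00564, 2016.

[13] A. D. Wyner and J. Ziv, "The rate-distortion function for source coding with side information at the decoder," *IEEE Trans. Inf. Theory*, vol. 22, 1976.

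[14] O. Lev and A. Khina, "Gauss–Markov source tracking with side information: Lower bounds," arXiv:2004.08409, 2020.

[15] C. Heegard and T. Berger, "Rate distortion when side information may be absent," *IEEE Trans. Inf. Theory*, vol. 31, 1985.

[16] W. Rudin, *Real and Complex Analysis*, 3rd ed. McGraw-Hill, 1987.

[17] L. Hörmander, *The Analysis of Linear Partial Differential Operators I*, 2nd ed. Springer, 1990.
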